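# Sum Edge Coloring of Multigraphs via Kempe Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sum edge coloring problem, the edges of a loopless multigraph must be properly colored with positive integers whose total is as small as possible. In scheduling terms (BPSMS), the edges are unweighted unit-length jobs that each occupy two given processors, and the objective is the total completion time.

We give a deterministic polynomial-time $3/2$-approximation algorithm for BPSMS. The best previous ratio was 1.8298 [Halldórsson et al. 2011]. On bipartite multigraphs the same algorithm has ratio $4/3$, which improves on $\sqrt2$ [Gandhi and Mestre 2009]. The algorithm is a local search that exchanges colors along at most four Kempe chains per step. Both guarantees hold against the assignment LP, and it follows that the integrality gap of this LP on multigraphs is exactly $3/2$.

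**Key Words and Phrases:** Edge Scheduling, Local Search, Kempe Chains, Approximation Algorithms

## 1. INTRODUCTION

We study the scheduling of unit-length *biprocessor* jobs with the aim of minimizing their total completion time (BPSMS). Each job names two processors and holds both while it runs. A processor serves one job at a time.

Taking processors as vertices and jobs as edges gives a loopless multigraph $G=(V,E)$, whose edges we assume are listed individually. A schedule is a proper edge coloring $\varphi:E\to\{1,2,\ldots\}$, and its cost is $cost(\varphi)=\sum_e\varphi(e)$. The problem is therefore also called *sum edge coloring*. We write $opt(G)$ for the minimum cost. Jobs of this kind arise in file transfer [Coffman et al. 1985] and data migration [Kim 2005].

BPSMS is APX-hard already on bipartite graphs [Marx 2009]. Bar-Noy et al. [1998] showed that greedy coloring is a 2-approximation. Halldórsson, Kortsarz and Sviridenko [2011] obtained an expected ratio of 1.8298 by rounding a configuration LP. For simple graphs they also gave a combinatorial algorithm with ratio 1.8886, and its guarantee approaches about 1.796 as the average degree grows. Better ratios are known in special cases: $\sqrt2$ for bipartite graphs [Gandhi and Mestre 2009] and $11/8$ for simple regular graphs [Petrosyan and Kamalian 2014].

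*Related problems.* The bipartite case is a unit-time open shop in which the completion times of the operations are summed. In coflow scheduling, and in data migration with vertex completion times, one pays instead for the last edge of each of several groups. Rohwedder and Schnaars [2026] study this group objective on multigraphs. They list the algorithms of Halldórsson et al. and of Gandhi and Mestre as the best known for sum edge coloring, and we know of no later improvement.

Our tools are the classical recoloring operations, namely Kempe chains and the fans of Vizing [1964]. For sum colorings, a Vizing-type bound on the number of colors is known [Hajiabolhassan et al. 2000]. Christiansen [2023] steered such recolorings by a potential function to prove a local form of Vizing's theorem. Our lower bound divides each edge between its two endpoints, an idea taken from the analysis of Gandhi and Mestre [2009]. The new ingredients are a tie-breaking rule that favors early idle slots, and an analysis that pays for the schedule chain by chain.

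### 1.1 Our results

Let $lp(G)\le opt(G)$ be the value of the assignment LP, which has a variable for each edge and color (see Section 3).

**THEOREM 1.1.** *There is a deterministic polynomial-time algorithm that colors every loopless multigraph $G$ at cost at most $\frac32\,lp(G)$. In particular, it is a $3/2$-approximation algorithm for BPSMS.*

The algorithm is combinatorial, and the LP appears only in the analysis.

**THEOREM 1.2.** *On bipartite multigraphs, the same algorithm has cost at most $\frac43\,lp(G)$.*

Halldórsson et al. [2011] point out that a triangle with $p$ parallel edges on each side has $opt=3p(3p+1)/2$ and $lp=3p(2p+1)/2$. Theorem 1.1 shows that this family is asymptotically the worst.

**COROLLARY 1.3.** *The supremum of $opt(G)/lp(G)$ over loopless multigraphs is exactly $3/2$.*

Thus no analysis against this LP can give a smaller constant for general multigraphs. We do not claim that $3/2$ is the exact ratio of the algorithm against $opt(G)$. All our results concern unweighted jobs.

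## 2. AN OVERVIEW OF THE MAIN ALGORITHM

The algorithm starts from a greedy coloring and repeatedly exchanges two colors along alternating paths or cycles. It accepts a short sequence of exchanges if the cost decreases. It also accepts the sequence if the cost stays the same and the first idle slots of the vertices become earlier in total.

If no vertex were idle before its last job, the cost would be determined by the degrees and would be optimal. The excess over this degree bound is half the number of *inversions*, where an inversion is an idle slot together with a later busy slot at the same vertex. To obtain ratio $3/2$, it is therefore enough to show that there are at most $lp(G)$ inversions.

At a local optimum, every inversion starts an alternating path of even length. Our lower bound places credit on pairs of edges that meet at a vertex, and each of these paths needs one unit of it. An even division of the edges between their endpoints pays for all paths with at least four edges. Paths with two edges are the difficulty.

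If the middle vertex of such a path has not yet been idle, we normally give it both edges in full. The tie-breaking rule ensures that the longer paths can afford this. If the middle vertex has been idle, a fan argument confines these paths to almost disjoint groups of parallel edges, and the pairs within each group supply most of the missing credit. What remains unpaid is at most one unit per edge.

## 3. AN APPROXIMATION ALGORITHM USING KEMPE CHAINS

Let $G$ have $n$ vertices, $m$ edges and maximum degree $\Delta$. We assume that no vertex is isolated. Put $\Psi=2\Delta-1$. An edge meets at most $\Psi-1$ others, so greedy colorings and optimal colorings use no color above $\Psi$. The assignment LP is

$$
\begin{aligned}
lp(G)=\min\ &\sum_{e\in E}\sum_{t=1}^{\Psi}t\,x_{et}\\
\text{subject to: }\ &\sum_t x_{et}=1 &&\text{for each edge } e,\\
&\sum_{e\ni v}x_{et}\le1 &&\text{for each vertex } v \text{ and color } t,\\
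&x_{et}\ge0 .
\end{aligned}
$$

A *sharing* $s$ gives each edge $e=uv$ two nonnegative shares with $s(e,u)+s(e,v)=1$. A *corner* is a vertex $v$ together with an unordered pair $\{e,e'\}$ of distinct edges at $v$. Two parallel edges thus form two corners, one at each endpoint. The *credit* of the corner is
$$\min\{s(e,v),\,s(e',v)\},$$
and $C(s)$ denotes the total credit of all corners. Finally, let $q(G)=\sum_v\binom{\deg(v)+1}{2}$.

**PROPOSITION 3.1.** *Every sharing $s$ satisfies $m+C(s)\le lp(G)$. In particular, $q(G)/2\le lp(G)$.*

This follows from the standard single-machine inequalities [Queyranne 1993], and the appendix gives a proof. The bound $q(G)/2\le opt(G)$ is due to Bar-Noy et al. [1998].

### 3.1 The local search algorithm

Fix a proper coloring. A vertex *has* color $c$ if one of its edges is colored $c$, and otherwise it *misses* $c$. Let $f(v)$ be the smallest positive integer that $v$ misses, and let
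$$\Phi=\sum_{v\in V}f(v).$$

For distinct colors $a,b\le\Psi$, an *$(a,b)$-chain* is a connected component of the subgraph formed by the edges colored $a$ or $b$. It is a path or an even cycle, and the cycle may consist of two parallel edges. To *flip* a chain is to exchange $a$ and $b$ on it. A flip keeps the coloring proper, and it changes the set of colors at a vertex only if that vertex is an end of the path. Moving one edge to a color that both its endpoints miss is a special case of a flip.

The algorithm is as follows.

(i) **The initial step:** Color the edges greedily, using colors from $\{1,\ldots,\Psi\}$.

(ii) **The improvement step:** While some sequence of at most four successive flips produces a lexicographically smaller pair $(cost,\Phi)$, perform such a sequence.

We call the final coloring *stable*.

**PROPOSITION 3.2.** *The algorithm runs in polynomial time.*

PROOF. The cost is a positive integer at most $m\Psi$. Since $f(v)\le\deg(v)+1$, the potential $\Phi$ is a positive integer at most $2m+n\le4m$. Hence there are $O(m^2\Delta)$ improvements. A flip is specified by an edge and a second color, so each search for an improvement examines $O((m\Psi)^4)$ sequences. □

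### 3.2 Analysis

Fix a stable coloring $\varphi$. Colors, chains and $f$ refer to $\varphi$ unless another coloring is named. An *inversion* is a triple $(x,a,b)$ with $a<b$ such that the vertex $x$ misses $a$ and has $b$. Let $I$ be the number of inversions.

*Outline of the proof.* We express the cost in terms of $I$ (Observation 3.3) and derive two consequences of stability (Propositions 3.4 and 3.5). We then define a sharing and prove its key property (Lemma 3.7). Lemma 3.8 pays for the inversions whose chains have at least four edges, and Lemma 3.10 pays for the others. Theorem 3.11 adds the two bounds.

*Proof details.*

**Observation 3.3.** $2\,cost(\varphi)=q(G)+I$.

PROOF. Let $c_1<\cdots<c_d$ be the colors at $v$. Then $c_j$ equals $j$ plus the number of colors below $c_j$ that $v$ misses. Summing over $j$ and $v$ counts the color of each edge twice. □

**PROPOSITION 3.4.** *Let $(x,a,b)$ be an inversion.*

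*(i) The $(a,b)$-chain containing $x$ is a path of even length from $x$ to a vertex $z$ that has $a$ and misses $b$.*

*(ii) If $f(x)<a$, then $f(z)<a$.*

PROOF. The chain is a path that leaves $x$ by an edge of color $b$. If its last edge also had color $b$, flipping it would lower the cost by $b-a$. This proves (i).

Flipping the path preserves the cost. It makes $x$ miss $b$ instead of $a$, and $z$ miss $a$ instead of $b$. If $f(x)<a$, then $f(x)$ is unchanged. If also $f(z)>a$, then $f(z)$ drops to $a$ and $\Phi$ decreases, contrary to stability. Finally, $f(z)\ne a$ because $z$ has $a$. □

We call this path an *inversion path* with colors $a<b$, *start* $x$ and *finish* $z$. The path determines its inversion, so there are exactly $I$ inversion paths. It is *regular* if $f(x)<a$, and *exceptional* if $f(x)=a$.

A vertex $v$ of an $(a,b)$-chain with $a<b$ is *full* for that chain if $f(v)>b$. A full vertex has both colors, so it is never an end of the chain.

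A *fan* at $w$ is a sequence of edges $e_i=wv_i$, $0\le i\le k$, with distinct vertices $v_i$, such that $v_{i-1}$ misses the color of $e_i$ for $1\le i\le k$. The next statement is Vizing's fan argument with the cost taken into account. Its proof is in the appendix.

**PROPOSITION 3.5.** *Let $(e_0,\ldots,e_k)$ be a fan at $w$ with $k\le2$. Suppose that $w$ misses $\delta$, that $v_k$ misses $\gamma$, and that both $\gamma$ and $\delta$ are smaller than the color of $e_0$. Then $\gamma\ne\delta$, and $w$ and $v_k$ are the two ends of a $(\gamma,\delta)$-chain.*

*For $k=0$, the statement also holds in any coloring obtained from $\varphi$ by flipping one inversion path.*

A *wedge* is an inversion path with two edges, and its middle vertex is its *center*. Two edges $wx$ and $wz$ with $x\ne z$ form a wedge exactly when $x$ misses the color of $wz$ and $z$ misses the color of $wx$.

**Definition 3.6.** A wedge is *open* if it is regular and its center is full. The center of an open wedge *owns* both of its edges.

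By Proposition 3.4(ii), an open wedge with ends $x,z$, center $w$ and colors $a<b$ satisfies
$$\max\{f(x),f(z)\}<a<b<f(w). \tag{1}$$
Hence, if $w$ owns $e=uw$, then $f(u)<\varphi(e)<f(w)$. In particular, an edge has at most one owner.

For the rest of this section we use the following sharing $s$. An owned edge gives share 1 to its owner and 0 to its other endpoint. Every other edge gives $1/2$ to each endpoint.

**LEMMA 3.7.** *If $w$ owns an edge of an inversion path $P$, then $w$ is full for $P$.*

PROOF. Let $P$ have colors $a<b$, let $e=uw$ be the owned edge, and suppose that $f(w)\le b$. Since $\varphi(e)<f(w)$, we have $\varphi(e)=a$.

Take an open wedge with center $w$ that contains $e$. Let its other edge be $wy$, of color $c\ne a$. Then $y\ne u$, the vertex $u$ misses $c$, and $y$ misses $a$. By (1),
$$f(u)<c,\qquad f(y)<a,\qquad \max\{a,c\}<f(w)\le b. \tag{2}$$
Let $\psi$ be the coloring obtained by flipping $P$. In $\psi$ the edge $e$ has color $b$, and $u$ still misses $c$.

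*Case 1: $f(w)<b$.* Put $\delta=f(w)$. By (2), neither $c$ nor $\delta$ lies in $\{a,b\}$, so these two color classes are the same in $\varphi$ and $\psi$. Proposition 3.5, applied in $\psi$ to the fan $(e)$, shows that $u$ and $w$ are the ends of a $(c,\delta)$-chain. In $\varphi$ this chain is an inversion path with colors $c<\delta$, start $u$ and finish $w$. Since $f(u)<c$, Proposition 3.4(ii) gives $f(w)<c$. This contradicts (2).

*Case 2: $f(w)=b$.* Now $w$ is the finish of $P$, so it misses $a$ in $\psi$. Proposition 3.5, applied in $\psi$ to the fan $(e)$, shows that $w$ and $u$ are the ends of an $(a,c)$-chain of $\psi$. This chain leaves $w$ by the edge $wy$. Since $y\ne u$, it continues past $y$, and so $y$ has $a$ in $\psi$. The only vertex that gains $a$ when $P$ is flipped is the start of $P$. Thus $P$ runs from $y$ to $w$. Since $f(y)<a$, Proposition 3.4(ii) gives $f(w)<a$. This again contradicts (2). □

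The *credit of a chain* is the total credit of the corners formed by its edges. Each corner lies on exactly one chain.

**LEMMA 3.8.** *An inversion path with at least four edges has credit at least 1.*

PROOF. The path has at least three corners. If at most one of its edges is owned, then at most one of these corners has credit 0. The others have credit at least $1/2$ each, which suffices.

Suppose that two of its edges are owned. By Lemma 3.7 their owners are full, and are therefore interior vertices of the path. If the owners coincide, the corner at that vertex has credit 1. Otherwise the path has two full vertices. By (1), no path edge at a full vertex is owned by its other endpoint. So each of these two corners has credit at least $1/2$. □

It remains to pay for the wedges. Fix a vertex $w$. For distinct neighbors $x,z$ of $w$, let

- $A$ be the set of edges joining $w$ and $x$ whose color $z$ misses, and
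- $B$ be the set of edges joining $w$ and $z$ whose color $x$ misses.

If both sets are nonempty, we call $A\cup B$ the *block* at $w$ with ends $\{x,z\}$. The wedges with center $w$ and ends $x,z$ are precisely the $|A||B|$ pairs with one edge from each set. The *top* of a block is its edge of largest color. The block is *high* if that color exceeds $f(w)$, and *low* otherwise. Since $w$ misses $f(w)$, all colors in a low block are smaller than $f(w)$.

**PROPOSITION 3.9.** *An edge of a high block at $w$, other than its top, belongs to no other block at $w$.*

PROOF. Name the ends so that the top $e_0$ lies in $A$. Let $e\ne e_0$ be an edge of the block, and put $c=\varphi(e)$ and $\delta=f(w)$. Both $c$ and $\delta$ are smaller than $\varphi(e_0)$. Suppose that $e$ lies in a second block at $w$.

If $e\in A$, the second block has ends $\{x,y\}$ with $y\ne z$, and both $y$ and $z$ miss $c$. The two blocks contain edges $wz$ and $wy$ whose colors $x$ misses. Apply Proposition 3.5 to the fans $(e_0,wz)$ and $(e_0,wy)$. It shows that the other end of the $(c,\delta)$-chain at $w$ is both $z$ and $y$, a contradiction.

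If $e\in B$, the second block has ends $\{z,y\}$ with $y\ne x$, and both $x$ and $y$ miss $c$. That block contains an edge $wy$ whose color $z$ misses. The fans $(e_0)$ and $(e_0,e,wy)$ now show that the other end of the $(c,\delta)$-chain at $w$ is both $x$ and $y$, again a contradiction. □

Let $C_w$ be the total credit of the corners at $w$ whose two edges either are parallel or form a wedge.

**LEMMA 3.10.** *The number of wedges with center $w$ is at most $C_w+(\deg(w)-1)/2$.*

PROOF. Every edge of a block at $w$ lies in a wedge with center $w$. The ends of that wedge are not full for it, so by Lemma 3.7 the edge has share at least $1/2$ at $w$. We pay one unit for each wedge, using the credit $C_w$ and charges placed on the edges at $w$.

*High blocks.* A high block with $k\ge2$ edges contains at most $k^2/4$ wedges. Its $\binom k2$ corners at $w$ all count toward $C_w$, and their total credit is at least $k(k-1)/4$. The shortfall is at most
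$$\frac{k^2}{4}-\frac{k(k-1)}4=\frac k4\le\frac{k-1}2 .$$
We cover it by charging $1/2$ to each edge of the block except the top. By Proposition 3.9, a charged edge lies in no other block at $w$. Each corner of the block contains such an edge, so no other block uses any of these corners.

*Low blocks.* The center of a wedge in a low block is full. If the wedge is regular, it is open, and its own corner has credit 1. If it is exceptional, its corner has credit at least $1/2$, and we charge $1/2$ to its edge $wx$ at the start $x$. The other edge of this wedge is the unique edge of color $f(x)$ at $w$. Hence an edge receives at most one charge from all the low blocks together.

Every edge at $w$ has now been charged at most $1/2$. It remains to find an edge that is not charged. If $w$ has a color above $f(w)$, take its edge of largest color. Every block containing this edge is high and has it as its top. Otherwise there are no high blocks, and we take the edge of smallest color, since a wedge in a low block charges only the edge with the larger of its two colors. □

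**THEOREM 3.11.** *A stable coloring satisfies $cost(\varphi)\le\frac32\,lp(G)-\frac n4$.*

PROOF. The corners counted by the quantities $C_w$ lie on chains with two edges. They are therefore distinct from the corners used in Lemma 3.8. Lemmas 3.8 and 3.10 and Proposition 3.1 give
$$I\le C(s)+\sum_{w\in V}\frac{\deg(w)-1}2=C(s)+m-\frac n2\le lp(G)-\frac n2 .$$
By Observation 3.3 and the second part of Proposition 3.1,
$$cost(\varphi)=\frac{q(G)}2+\frac I2\le lp(G)+\frac12\Bigl(lp(G)-\frac n2\Bigr). \qquad\square$$

Together with Proposition 3.2, this proves Theorem 1.1. It also gives the upper bound in Corollary 1.3. For the lower bound, take the triangle with $p$ parallel edges on each side. Its $3p$ edges need distinct colors, while $x_{et}=1/(2p)$ for $t\le2p$ is feasible for the LP. Thus $opt/lp\ge(3p+1)/(2p+1)$, which tends to $3/2$.

## 4. BIPARTITE MULTIGRAPHS

Let $G$ be bipartite and let $\varphi$ be stable. The absence of odd cycles gives the following property. For $\varphi$ itself, it is the strong minimality condition of Gandhi and Mestre [2009].

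**Observation 4.1.** *In $\varphi$, and in any coloring obtained from it by flipping one inversion path, every edge of color $b$ has an endpoint that misses no color below $b$.*

PROOF. Otherwise one endpoint misses some $\gamma<b$ and the other misses some $\delta<b$. By Proposition 3.5 they are the ends of a $(\gamma,\delta)$-chain. The first and last edges of this chain have different colors, so its length is even. Together with the edge it forms an odd cycle. □

*Analysis.* We use a different sharing $s'$. If $e=uw$ and $f(u)<\varphi(e)<f(w)$, put $s'(e,w)=3/4$ and $s'(e,u)=1/4$. Every other edge is shared equally. Credits in this section refer to $s'$.

**LEMMA 4.2.** *Let $H$ be an $(a,b)$-chain with $a<b$ and with $j$ edges of color $b$. If $H$ is an exceptional inversion path, its credit is at least $3j/4-1/4$. Otherwise its credit is at least $3j/4$.*

PROOF. Every corner of $H$ has credit at least $1/4$, and a corner at a full vertex has credit at least $1/2$. Let each edge of color $b$ collect the credit of the corners of $H$ at its endpoints. These edges form a matching, so no corner is collected twice.

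By Observation 4.1, each such edge has a full endpoint. Its other endpoint also carries a corner of $H$, unless that endpoint misses $a$ and is thus the start of an inversion path. So the first edge of an inversion path collects at least $1/2$, and every other edge of color $b$ collects at least $3/4$. This proves the lemma except when $H$ is a regular inversion path, where we must find a further $1/4$.

In that case, let the last two edges of $H$ be $uw$, of color $b$, and $wz$, of color $a$. After $H$ is flipped, $wz$ has color $b$ and $z$ misses $a$. By Observation 4.1, $w$ then misses no color below $b$. The flip does not change the set of colors at $w$, so $w$ is full. Proposition 3.4(ii) gives $f(z)<a$, and therefore $s'(wz,w)=3/4$.

If $u$ is full, then $uw$ collects at least $1/2+1/2=1$. If $u$ is not full, then $f(u)<b$, so $s'(uw,w)=3/4$ and the corner at $w$ has credit $3/4$. In both cases $uw$ collects at least $1/4$ more than was counted above. □

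PROOF OF THEOREM 1.2. An edge of color $b$ lies on exactly one $(a,b)$-chain for each $a<b$. Hence the numbers $j$ in Lemma 4.2 sum to $cost(\varphi)-m$ over all chains.

An exceptional inversion path is determined by its first edge $e$. Indeed, by Observation 4.1 its start $x$ is the only endpoint of $e$ with $f(x)<\varphi(e)$, and its colors are $f(x)$ and $\varphi(e)$. So there are at most $m$ such paths. Summing Lemma 4.2 and applying Proposition 3.1, we obtain
$$lp(G)\ge m+C(s')\ge m+\frac34\bigl(cost(\varphi)-m\bigr)-\frac m4=\frac34\,cost(\varphi). \qquad\square$$

## APPENDIX: Missing Proofs

**Proof of Proposition 3.1.** Let $x$ be feasible for the LP, and put $T_e=\sum_t t\,x_{et}$. A set $S$ of edges at one vertex has total mass $|S|$, and it places mass at most 1 on each color. Therefore
$$\sum_{e\in S}T_e\ge1+2+\cdots+|S|=|S|+\binom{|S|}2 .$$
Apply this to $S_\theta=\{e\ni v: s(e,v)>\theta\}$ and integrate over $\theta\in[0,1]$. We get
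$$\sum_{e\ni v}s(e,v)\,T_e\ \ge\ \sum_{e\ni v}s(e,v)+\sum_{\{e,e'\}\text{ at }v}\min\{s(e,v),s(e',v)\}.$$
Summing over $v$ gives $\sum_eT_e\ge m+C(s)$. When all shares equal $1/2$,
$$m+C(s)=\frac12\sum_v\left(\deg(v)+\binom{\deg(v)}2\right)=\frac{q(G)}2 . \qquad\square$$

**Proof of Proposition 3.5.** We use induction on $k$. Let $c_i$ be the color of $e_i$.

If $v_k$ misses $\delta$, we can *shift* the fan: recolor $e_k$ with $\delta$, and then recolor $e_{i-1}$ with $c_i$ for $i=k,\ldots,1$. Each step moves an edge to a color that both its endpoints miss at that moment. The shift takes $k+1$ flips and changes the cost by $\delta-c_0<0$, contrary to stability.

So $v_k$ has $\delta$, and in particular $\gamma\ne\delta$. The $(\gamma,\delta)$-chain $Q$ containing $v_k$ is a path that leaves $v_k$ by an edge of color $\delta$. If $Q$ contains $w$, then $w$ is its other end, because $w$ misses $\delta$. In that case we are done.

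Suppose that $Q$ avoids $w$, and flip it. The cost changes by $0$ if $Q$ has even length, and by $\gamma-\delta$ if it has odd length. The edges at $w$ keep their colors, and $v_k$ now misses $\delta$.

Each $v_{i-1}$ still misses $c_i$. This is clear if $c_i\notin\{\gamma,\delta\}$, and $c_i\ne\delta$ because $w$ misses $\delta$. If $c_i=\gamma$, apply the induction hypothesis to the fan $(e_0,\ldots,e_{i-1})$. It shows that, before the flip, $v_{i-1}$ lay on the $(\gamma,\delta)$-chain containing $w$, and hence not on $Q$.

We can therefore shift the fan. The flip and the shift together take $k+2\le4$ flips, and they change the cost by $\delta-c_0$ or $\gamma-c_0$. Both values are negative, which contradicts stability. All colors used are at most $\Psi$, since $\gamma,\delta<c_0$.

For the last statement, recall that flipping an inversion path preserves the cost. If the conclusion failed for $k=0$ in the resulting coloring, the argument above would lower the cost with at most two further flips. This makes at most three flips from $\varphi$, again contrary to stability. □
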